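\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Final traces and sharp uniqueness classes for Riccati equations in abstract parabolic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Riccati equation of a nonautonomous parabolic regulator problem on $[0,T]$ whose input-to-state kernel is $O((t-s)^{\alpha-1})$, with $0<\alpha<1/2$. A trace at $T$ puts the bounded non-negative solutions in bijection with the closed non-negative forms on a space of final states that are finite on the state space. Prescribing the trace determines the solution. Prescribing only its strong limit $P_T$ does not, contrary to a theorem stated by Acquistapace and Bartaloni: if the weighted final state map is closable and unbounded, the solutions with limit $P_T$ approximate strongly, away from $T$, every non-negative solution with a smaller limit. Whenever that map is closable, we find the exact rate at $T$, along optimal trajectories, which singles out the maximal solution. For autonomous selfadjoint dynamics and $P_T=I$, H\"older continuity of order $1-2\alpha$ at $T$ on the domain of the generator suffices, and in general no smaller order does. Under the usual bound on the gain, non-negativity can be replaced by a one-sided estimate with a sharp exponent.
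\end{abstract}

\section*{0\quad Introduction}
Fix $T>0$ and two separable complex Hilbert spaces, $H$ for the states and $U$ for the controls. Given $s\in[0,T[$ and $x\in H$, the parabolic regulator problem asks for the minimum over $u\in L^2(s,T;U)$ of
\begin{equation}\label{J}
\int_s^T\big(\|M(r)^{1/2}y(r)\|^2+\|N(r)^{1/2}u(r)\|^2\big)\,dr+\|P_T^{1/2}y(T)\|^2,
\end{equation}
where $y$ solves $y'=A(t)y-A(t)G(t)u$, $y(s)=x$, in the mild sense:
\begin{equation}\label{state}
y(t)=U(t,s)x-\int_s^tU(t,r)A(r)G(r)u(r)\,dr .
\end{equation}
The weights $M(t)$, $P_T$ lie in the cone $\Sigma^+(H)$ of bounded non-negative operators, $N(t)$ is coercive, and $U(t,s)$ is the parabolic evolution operator of $A(\cdot)$. The operator $[-A(t)]^\alpha G(t)$ is bounded for some $\alpha\in\,]0,1/2[$, as in Dirichlet boundary control. For such $\alpha$ the map $L_{0T}:u\mapsto y(T)$ (with $s=0$, $x=0$) is in general unbounded from $L^2(0,T;U)$ to $H$. The Riccati equation, in integral form, reads
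\begin{equation}\label{IRE}
Q(t)=U(T,t)^*P_TU(T,t)+\int_t^TU(r,t)^*\big[M-QAGN^{-1}G^*A^*Q\big](r)\,U(r,t)\,dr .
\end{equation}
The autonomous theory is presented in \cite{LT} (see \cite{F2} for a direct approach), and the nonautonomous one was developed in \cite{AT1,AT2}. We recall three facts.
\begin{description}
\item[(i)] If $P_T^{1/2}L_{0T}$ is closed, the value operator of the problem solves \eqref{IRE}. It belongs to the class $\mathcal Q(P_T)$ of bounded, norm continuous maps $Q:[0,T[\,\to\Sigma^+(H)$ such that
\[
Q(t)\to P_T\ \text{ strongly as }t\to T,\qquad \|[-A(t)^*]^{1-\alpha}Q(t)\|\le c(T-t)^{\alpha-1}.
\]
\item[(ii)] Without a hypothesis of this kind there may be no optimal control \cite{F1}.
\item[(iii)] Uniqueness holds if $[-A(T)^*]^\gamma P_T$ is bounded for some $\gamma>1-2\alpha$.
\end{description}
Acquistapace and Bartaloni \cite[Theorem 1.9]{AB} state that, under the assumption in (i), the solution is unique in $\mathcal Q(P_T)$. This statement fails whenever $L_{0T}$ is unbounded (Remark \ref{error}), so it has to be corrected before it can be improved. Our aim is to find the conditions at $T$ which do give uniqueness when $P_T$ is not smoothing. We obtain four results.
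\begin{description}
\item[(a)] Every bounded non-negative solution has a trace at $T$, computed along controlled trajectories. The trace determines the solution, and we describe all possible traces (Theorem \ref{trace}). In particular, the solution in (i) is characterized among all non-negative solutions, with no growth condition at $T$.
\item[(b)] For every $P_T$ for which a non-negative solution exists, we find a necessary and sufficient condition on a rate at $T$ in order that it single out the maximal solution (Theorem \ref{rate}). If $A$ and $G$ are constant and $P_T$ is invertible with $P_TD(A)=D(A^*)$, the resulting uniqueness class is given by a H\"older condition of optimal order $1-2\alpha$ (Corollary \ref{holder}).
\item[(c)] When $\mathcal Q(P_T)$ contains two solutions, its solutions approximate strongly, away from $T$, all non-negative solutions with a smaller final value (Theorem \ref{dense}).
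\item[(d)] Under the usual bound on the gain, non-negativity may be replaced by the requirement that the negative part be $o((T-t)^\beta)$, with the sharp exponent $\beta=(1-2\alpha)(1-\alpha)/\alpha$ (Theorem \ref{sign}).
\end{description}
Most earlier uniqueness proofs estimate the gain of the difference of two solutions. This requires smoothing final data; see \cite[Theorem 1.5.3.3]{LT} and \cite[Part IV, Chapter 2]{BDDM}. Another route, taken in \cite{ABu} for $P_T=0$ and in \cite{AB}, uses the classical fundamental identity. We follow the second route, and the comparison which yields maximality is essentially that of \cite[Section 3.1]{AB}. The synthesis in Appendix \ref{B} follows the variational scheme of \cite{LT,AT1}. The model for (a) is Widder's description of positive temperatures by their initial trace \cite{W}.

The method is as follows. We complete $H$ to a Hilbert space $Z$ which contains the final state of every $L^2$ control. The fundamental identity makes $\la Q(t)y(t),y(t)\ra$ monotone up to a convergent term, and its limit turns out to be a closed form on $Z$. The operator $P_T$ records only the restriction of this form to $H$. Uniqueness thus becomes a question about closed extensions of a form, which can be treated quantitatively.

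\section{Assumptions and main results}
The following assumptions hold throughout. The letter $c$ denotes constants, and $\kappa:=1-2\alpha$.

\begin{hypothesis}\label{h1}
Each $A(t)$, $t\in[0,T]$, generates an analytic semigroup of negative type in $H$. The evolution operator $U(t,s)$ is strongly continuous for $0\le s\le t\le T$.
\end{hypothesis}

\begin{hypothesis}\label{h2}
There are $\alpha\in\,]0,1/2[$ and $\delta>0$ such that, with $\Lambda(t)=[-A(t)^*]^{1-\alpha}$, the operators $U(t,s)$ and $\Lambda(s)U(t,s)^*$ are bounded and norm continuous on $\{s<t\}$, and
\begin{gather*}
\|\Lambda(s)U(t,s)^*\|\le c(t-s)^{\alpha-1},\qquad \|\Lambda(s)U(t,s)^*\Lambda(t)^{-1}\|\le c,\\
\|[U(t,s)^*-I]\Lambda(t)^{-1}\|\le c(t-s)^\delta .
\end{gather*}
\end{hypothesis}

\begin{hypothesis}\label{h3}
The bounded operators $[-A(t)]^\alpha G(t)$, $M(t)\ge0$ and $N(t)\ge\nu I$, where $\nu>0$, are norm continuous in $t\in[0,T]$.
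\end{hypothesis}

These properties follow from Hypotheses 1.1--1.6 of \cite{AB}, with the exponent in Hypothesis 1.3 there read as $\gamma-\eta$, in accordance with \cite[(1.2)]{AB}.

We take $N^{1/2}u$ as the control variable, call it $u$ again, and set
\[
B(t)^*=N(t)^{-1/2}\big([-A(t)]^\alpha G(t)\big)^*\Lambda(t),\qquad K(t,r)=[B(r)^*U(t,r)^*]^* .
\]
Then $\|K(t,r)\|\le c(t-r)^{\alpha-1}$, and $K(t,r)=U(t,\sigma)K(\sigma,r)$ for $r<\sigma\le t$. We regard $L^2_s=L^2(s,T;U)$ as a subspace of $L^2=L^2_0$, extending controls by zero. The \emph{trajectory} from $(s,x)$ with control $u\in L^2_s$ is
\[
y(t)=U(t,s)x+y_u(t),\qquad y_u(t)=\int_0^tK(t,r)u(r)\,dr .
\]

\begin{definition}\label{defsol}
A \emph{solution} is a family of bounded selfadjoint operators $Q(t)$, $0\le t<T$, with the following properties. Each $\Lambda(t)Q(t)$ belongs to $\mathcal L(H)$; the gain $F=B^*Q$ is strongly measurable and locally bounded on $[0,T[$; and, for $0\le s\le t<T$ and $x\in H$,
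\begin{multline}\label{R}
\la Q(s)x,x\ra=\la Q(t)U(t,s)x,U(t,s)x\ra\\
+\int_s^t\big(\|M(r)^{1/2}U(r,s)x\|^2-\|F(r)U(r,s)x\|^2\big)\,dr .
\end{multline}
The set of non-negative solutions which tend strongly to $P_T$ as $t\to T$ is denoted by $\cS(P_T)$.
\end{definition}

Equation \eqref{R} is the local form \cite[(2.1)]{AB} of \eqref{IRE}. Next we introduce the space of final states. Let $V$ be the Hilbert space of those $\pi\in H$ for which
\[
\|\pi\|_V^2=\|\pi\|^2+\int_0^T\|K(T,r)^*\pi\|^2\,dr<\infty .
\]
It contains $D(\Lambda(T))$, so it is dense in $H$. Let $Z$ be its antidual. Then $V\subseteq H\subseteq Z$ densely, and the pairing $\la z,\pi\ra$ extends the scalar product of $H$. Define a contraction $L:L^2\to Z$ by
\[
\la Lu,\pi\ra=\int_0^T\la u(r),K(T,r)^*\pi\ra\,dr .
\]
The \emph{final state} of a trajectory is $y(T)=U(T,s)x+Lu\in Z$. Let $\mathcal U_0\subset L^2$ consist of the controls which vanish near $T$. If $v$ vanishes on $]t,T]$, then $Lv\in H$ and
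\begin{equation}\label{Lv}
\|Lv\|\le c(T-t)^{-\kappa/2}\|v\| .
\end{equation}
In this notation, the closed operator $L_{0T}$ of \cite{AT1,AB} is defined by: $L_{0T}u=h\in H$ if $\la Lu,\pi\ra=\la h,\pi\ra$ for all $\pi\in D(A(T)^*)$.

By a \emph{form} we mean a non-negative Hermitian quadratic form $q$ on a subspace $D(q)$, extended by $+\infty$ elsewhere; $q(\cdot,\cdot)$ is its polarization. A form on a Hilbert space is lower semicontinuous if and only if it is closed, that is, $D(q)$ is complete for the norm $(\|z\|^2+q(z))^{1/2}$; see \cite{S} and \cite[Chapter VI]{K}. It is then weakly lower semicontinuous, by convexity.

\begin{definition}
A \emph{final cost} is a closed form $q$ on $Z$ with $H\subseteq D(q)$. It is a \emph{trace} of the non-negative solution $Q$ if, for every trajectory $y$,
\begin{equation}\label{tr}
\lim_{t\to T}\|Q(t)^{1/2}y(t)\|^2=q(y(T))\in[0,+\infty].
\end{equation}
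\end{definition}

Lemma \ref{fund} gives a meaning to $Q(t)^{1/2}y(t)$ for every $t<T$. By the closed graph theorem, a final cost has the form $q(h)=\la q_Hh,h\ra$ on $H$, with $q_H\in\Sigma^+(H)$. We put
\begin{gather*}
J^q_s(x,u)=\int_s^T\big(\|M^{1/2}y\|^2+\|u\|^2\big)\,dr+q(y(T)),\\
\la Q_q(s)x,x\ra=\min_{u\in L^2_s}J^q_s(x,u).
\end{gather*}

\begin{theorem}\label{trace}
\begin{description}
\item[(a)] Let $q$ be a final cost and $P_T=q_H$. Then $Q_q$ is a solution with trace $q$. It belongs to $\mathcal Q(P_T)$ and satisfies \eqref{IRE} in the weak sense.
\item[(b)] No other non-negative solution has trace $q$.
\item[(c)] Every non-negative solution with $\liminf_{t\to T}\|Q(t)\|<\infty$ equals $Q_q$ for exactly one final cost $q$.
\end{description}
\end{theorem}

Thus $\cS(P_T)$ is exactly the set of solutions in $\mathcal Q(P_T)$: the continuity and the estimates required in that class are automatic. Given $P_T\in\Sigma^+(H)$, the \emph{weighted final state map} is
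\[
S_0=P_T^{1/2}L|_{\mathcal U_0}:\ \mathcal U_0\subset L^2\to H .
\]

\begin{corollary}\label{exist}
\begin{description}
\item[(a)] The set $\cS(P_T)$ is nonempty if and only if $S_0$ is closable. In that case the form $\la P_Th,h\ra$, $h\in H$, has a closure $p$ in $Z$, which is bounded if and only if $S_0$ is. The elements of $\cS(P_T)$ are the $Q_q$ with $q$ a closed extension of $p$, and $P:=Q_p$ is the largest of them.
\item[(b)] Let $P_T^{1/2}L_{0T}$ be closed. The value operator of \eqref{J}--\eqref{state} is the only non-negative solution such that, for every trajectory, $\|Q(t)^{1/2}y(t)\|$ tends to $\|P_T^{1/2}(U(T,s)x+L_{0T}u)\|$ if $u\in D(L_{0T})$, and to $+\infty$ otherwise. It equals $P$ if $D(A(T)^*)$ is dense in $V$, in particular if $A$ and $G$ are constant.
\end{description}
\end{corollary}

From now on $p$ and $P$ have this meaning. For $\phi\in Z$ and $t<T$ we set
\begin{equation}\label{omega}
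\rho_t(\phi)=\min_{u\in L^2_t}\big\{\|u\|^2+p(\phi-Lu)\big\},\qquad \omega(t)=\sup_{\|\phi\|_Z\le1}\rho_t(\phi).
\end{equation}
We shall see that $\omega(t)\le c(T-t)^{-\kappa}$. The next theorem shows that $1/\omega$ is the critical rate for uniqueness.

\begin{theorem}\label{rate}
Let $S_0$ be closable and let $\theta:[0,T[\,\to[1,\infty[$.
\begin{description}
\item[(a)] We have $\omega=O(\theta)$ as $t\to T$ if and only if $P$ is the only $Q\in\cS(P_T)$ such that
\begin{equation}\label{ca}
\liminf_{t\to T}\ \theta(t)\int_t^T\|\widehat u(r)+B(r)^*Q(r)\widehat y(r)\|^2\,dr<\infty
\end{equation}
for the optimal pair $(\widehat y,\widehat u)$ of $J^p_s(x,\cdot)$, for every $(s,x)$.
\item[(b)] Suppose that $(T-t)\theta(t)$ is bounded. Let $\mathcal D\subseteq H$ be a set with $P_T\mathcal D\subseteq V$ such that, for all $x\in\mathcal D$ and $z\in Z$,
\begin{gather}
\int_t^T\|K(T,r)^*P_Tx\|^2\,dr+\|P_T^{1/2}(U(T,t)x-x)\|^2=O(1/\theta(t)),\label{test}\\
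p(z)=\sup_{\xi\in\mathcal D}\big\{2\re\la z,P_T\xi\ra-\la P_T\xi,\xi\ra\big\}.\label{total}
\end{gather}
Then $Q=P$ satisfies
\begin{equation}\label{cb}
\liminf_{t\to T}\ \theta(t)\int_t^T\|B(r)^*Q(r)U(r,t)x\|^2\,dr<\infty\qquad\forall x\in\mathcal D,
\end{equation}
even with $\limsup$ in place of $\liminf$. It is the only element of $\cS(P_T)$ satisfying \eqref{cb} if and only if $\omega=O(\theta)$.
\end{description}
\end{theorem}

Part (a) covers every $P_T$ for which $\cS(P_T)\ne\emptyset$. The class in (b) does not refer to the optimal pairs, but it needs a set $\mathcal D$, which we exhibit in the following case. The weights $M$ and $N$ may still depend on $t$.

\begin{corollary}\label{holder}
Let $A$ and $G$ be constant, and let $P_T\in\Sigma^+(H)$ be invertible with $P_TD(A)=D(A^*)$. Then there is exactly one $Q\in\cS(P_T)$ such that
\begin{equation}\label{hold}
\la (Q(t)-P_T)x,x\ra=O\big((T-t)^{1-2\alpha}\big)\qquad\forall x\in D(A),
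\end{equation}
namely $P$. For each $\alpha\in\,]0,1/2[$ and $0<\gamma<1-2\alpha$ there is such a system, with $A=A^*$ and $P_T=I$, for which uniqueness fails when the exponent in \eqref{hold} is replaced by $\gamma$.
\end{corollary}

\begin{theorem}\label{dense}
Let $S_0$ be closable and unbounded, and let $R\in\cS(R_T)$ with $0\le R_T\le P_T$. For all $\eps>0$, $t_1<T$ and compact $\mathcal C\subset H$ there is $Q\in\cS(P_T)$ with
\[
\|Q(t)x-R(t)x\|\le\eps\qquad\forall t\in[0,t_1],\quad\forall x\in\mathcal C .
\]
If $U(t,s)$ is compact for $s<t$, then $\mathcal C$ may be replaced by the unit ball of $H$.
\end{theorem}

For instance, if $M=0$ one may take $R=0$. The last theorem allows us to weaken the sign condition in all the preceding uniqueness statements. We write $Q(t)_-$ for the negative part of $Q(t)$.

\begin{theorem}\label{sign}
Let $\beta=(1-2\alpha)(1-\alpha)/\alpha$. Every solution with
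\[
\|B(t)^*Q(t)\|\le c(T-t)^{\alpha-1},\qquad \liminf_{t\to T}\,(T-t)^{-\beta}\|Q(t)_-\|=0
\]
is non-negative. For each $\alpha\in\,]0,1/2[$ there is an autonomous system with $M=0$ which has a nonzero solution $Q\le0$ satisfying $\|\Lambda Q(t)\|\le c(T-t)^{\alpha-1}$ and $\|Q(t)\|\le c(T-t)^\beta$.
\end{theorem}

\begin{remark}\label{error}
Suppose that $P_T^{1/2}L_{0T}$ is closed, as in \cite{AB}, and that $L_{0T}$ is unbounded. Then $S_0$ is unbounded: otherwise its closed extension $P_T^{1/2}L_{0T}$ would be everywhere defined, and $L_{0T}$ would be bounded. Hence $\omega(t)\to\infty$ by Lemma \ref{rho} below, and Theorem \ref{rate}(a) with $\theta=1$ gives a second solution in $\mathcal Q(P_T)$. An explicit one is written in Remark \ref{explicit}.

The gap in \cite{AB} is in the proof of Proposition 3.10. There the rule $(XC)^*=C^*X^*$ is applied with $C$ bounded and $X=L_{sT}^*P_T^{1/2}$ unbounded. With the factors in this order, only the inclusion $\supseteq$ holds in general.
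\end{remark}

The proofs are in Section \ref{proofs}.

\section{Auxiliary results}
Call $t<T$ \emph{regular} for $u\in L^2$ if $\int_0^t(t-r)^{\alpha-1}\|u(r)\|\,dr<\infty$. By Young's inequality, almost every $t$ is regular and $\|y_u\|_{L^2(0,T;H)}\le c\|u\|$. If $t\ge s$ is regular, the trajectory from $(t,y(t))$ with control $u\chi_{[t,T]}$ is the restriction of $y$, and it has the same final state. If $u$ is bounded on $[s,t]$, then $y$ is continuous there.

\begin{lemma}[Fundamental identity]\label{fund}
Let $Q$ be a solution and $s\le t<T$. For every trajectory from $(s,x)$ whose control is bounded on $[s,t]$,
\begin{equation}\label{id}
\la Q(t)y(t),y(t)\ra+\int_s^t\big(\|M^{1/2}y\|^2+\|u\|^2\big)\,dr=\la Q(s)x,x\ra+\int_s^t\|u+Fy\|^2\,dr .
\end{equation}
If $Q\ge0$, then $\|Q(t)^{1/2}K(t,\cdot)\|\in L^2(0,t)$. Hence $Q(t)^{1/2}y(t)$ is defined for all $(x,u)\in H\times L^2_s$ and depends continuously on them, and \eqref{id} holds for all $u\in L^2_s$, with first term $\|Q(t)^{1/2}y(t)\|^2$.
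\end{lemma}

This is \cite[Lemma 2.1]{AB} for a wider class of solutions. A short proof is given in Appendix \ref{A}.

\begin{lemma}[Closed loop equation]\label{loop}
Let $Q$ be a solution. For each $(s,x)$ the equation
\begin{equation}\label{cl}
\bar y(t)=U(t,s)x+\int_s^tK(t,r)\bar u(r)\,dr,\qquad \bar u=-F\bar y,
\end{equation}
has a unique solution $\bar y=\Phi(\cdot,s)x\in C([s,T[\,;H)$. We have $\Phi(t,s)=\Phi(t,r)\Phi(r,s)$ for $s\le r\le t$. For each $t_0<T$,
\begin{equation}\label{Phi}
\|\Phi(t,s)-U(t,s)\|\le c(t-s)^\alpha\qquad(s\le t\le t_0).
\end{equation}
If $Q\ge0$, then $\bar u\in L^2_s$.
\end{lemma}
\begin{proof}
On $[0,t_0]$ the $n$-th iterate of the kernel $K(t,r)F(r)$ is bounded by $c^n(t-r)^{n\alpha-1}/\Gamma(n\alpha)$. The Neumann series gives existence, uniqueness and a uniform bound for $\Phi$, and \eqref{Phi} then follows from \eqref{cl}. The composition rule follows from uniqueness. If $Q\ge0$, \eqref{id} gives $\int_s^t\|\bar u\|^2\,dr\le\la Q(s)x,x\ra$ for all $t<T$.
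\end{proof}

\begin{lemma}\label{Z}
Let $\Xi(h,u)=h+Lu$ and $\mathcal N=\{(-Lv,v):v\in\mathcal U_0\}$. Then $\Xi$ induces an isometry of $(H\times L^2)/\overline{\mathcal N}$ onto $Z$. Consequently:
\begin{description}
\item[(i)] $Z=H+L(L^2_t)$ for every $t<T$;
\item[(ii)] $\|h\|_Z^2=\inf_{v\in\mathcal U_0}\big(\|h-Lv\|^2+\|v\|^2\big)$ for $h\in H$;
\item[(iii)] a closed form on $H\times L^2$ which is finite on $H\times\{0\}$ and vanishes on $\mathcal N$ equals $q\circ\Xi$ for a final cost $q$.
\end{description}
\end{lemma}
\begin{proof}
The map $\Xi$ is the adjoint of the isometry $j:V\to H\times L^2$ given by $j\pi=(\pi,K(T,\cdot)^*\pi)$. So it induces an isometry of $(H\times L^2)/(jV)^\perp$ onto $Z$. A pair $(\pi,w)$ is orthogonal to $\mathcal N$ exactly when $w=K(T,\cdot)^*\pi$ almost everywhere. Thus $\mathcal N^\perp=jV$, which proves the first assertion, and (i), (ii) follow.

A form as in (iii) vanishes on $\overline{\mathcal N}$ by lower semicontinuity. By the triangle inequality it is constant on the cosets of $\overline{\mathcal N}$. Composing it with the isometric right inverse of $\Xi$ we obtain $q$.
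\end{proof}

\begin{lemma}\label{value}
Let $q$ be a final cost. Then $J^q_s(x,\cdot)$ has a unique minimizer, which is linear in $x$. The family $Q_q$ is a bounded non-negative solution, it is norm continuous on $[0,T[$, and $\|\Lambda(t)Q_q(t)\|\le c(T-t)^{\alpha-1}$. Moreover, if $y$ is the trajectory from $(t,x)$ with control $v$, and $y(T)\in D(q)$, then
\begin{equation}\label{gap}
J^q_t(x,v)-\la Q_q(t)x,x\ra=\sup\big\{|\ell_t(u)|^2:\ u\in L^2_t,\ J^q_t(0,u)\le1\big\},
\end{equation}
where
\begin{equation}\label{ell}
\ell_t(u)=\int_t^T\big(\la My_u,y\ra+\la u,v\ra\big)\,dr+q(Lu,y(T)).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{B}. We shall also use the following observation: a form which extends a final cost by finitely many dimensions is again a final cost. Indeed, a normed space with a complete subspace of finite codimension is complete.

\section{Proof of the main results}\label{proofs}

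\subsection{Proof of Theorem \ref{trace} and Corollary \ref{exist}}
The main step is the construction of the trace.

\begin{proposition}\label{hastrace}
A non-negative solution with $\liminf_{t\to T}\|Q(t)\|<\infty$ has a trace $q$ such that $\la Q(t)h,h\ra\to q(h)$ for all $h\in H$.
\end{proposition}
\begin{proof}
By \eqref{R}, $\|Q(s)\|\le c(1+\|Q(t)\|)$ for $s\le t$, so $Q$ is bounded. For $(h,u)\in H\times L^2$ and $s\le t<T$, put $w=U(\cdot,s)h+y_u$ and
\[
n_t(h,u)=\|Q(t)^{1/2}(h+y_u(t))\|,\qquad n^s_t(h,u)=\|Q(t)^{1/2}w(t)\| .
\]
These are continuous Hilbert seminorms on $H\times L^2$. If $u$ is bounded, $w$ is a trajectory from $(s,h+y_u(s))$, so that
\[
n^s_t(h,u)^2=n_s(h,u)^2-\int_s^t\big(\|M^{1/2}w\|^2+\|u\|^2\big)\,dr+\int_s^t\|u+Fw\|^2\,dr .
\]
By density this holds for all $u\in L^2$. As $t\to T$, the first integral converges to a continuous function of $(h,u)$, and the second increases to a lower semicontinuous one. Hence $n^s=\lim_{t\to T}n^s_t$ exists in $[0,\infty]$ and is lower semicontinuous.

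We have $|n_t-n^s_t|(h,u)\le\eps_s(h)$, where
\[
\eps_s(h)=c\sup_{t\ge s}\|U(t,s)h-h\|\to0\qquad\text{as }s\to T .
\]
Therefore $n=\lim_{t\to T}n_t$ exists in $[0,\infty]$, and $n^s-\eps_s\le n\le n^s+\eps_s$. If $(h_k,u_k)\to(h,u)$, then $n(h_k,u_k)\ge n(h,u_k)-c\|h_k-h\|$, whence
\[
\liminf_k n(h_k,u_k)\ge\liminf_k n^s(h,u_k)-\eps_s(h)\ge n(h,u)-2\eps_s(h).
\]
Letting $s\to T$, we see that $n$ is lower semicontinuous. As a pointwise limit of forms, $n^2$ is a form, and it is finite on $H\times\{0\}$. It vanishes on $\mathcal N$, because $y_v(t)\to Lv$ in $H$ for $v\in\mathcal U_0$. By Lemma \ref{Z}(iii), $n^2=q\circ\Xi$ for a final cost $q$.

The choice $u=0$ gives $\la Q(t)h,h\ra\to q(h)$. The choice $h=U(T,s)x$ gives \eqref{tr}, since $U(t,s)x\to h$ and $Q$ is bounded.
\end{proof}

\noindent{\bf Proof of Theorem \ref{trace}.}
We first prove (b). Let $Q\ge0$ be a solution with trace $q$. Letting $t\to T$ in \eqref{id}, we get
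\begin{equation}\label{idT}
J^q_s(x,u)=\la Q(s)x,x\ra+\int_s^T\|u+Fy\|^2\,dr\qquad\forall u\in L^2_s .
\end{equation}
The integral vanishes for the control $\bar u\in L^2_s$ of Lemma \ref{loop}. Hence $Q=Q_q$.

Next, a solution has at most one trace. Indeed, let $z=h+Lu$ and let $s$ be regular for $u$. Then $z_s=U(T,s)h+Lu$ is the final state of a trajectory from $(s,h+y_u(s))$, so $q(z_s)$ is determined by \eqref{tr}. Since $z_s-z\to0$ in $H$ as $s\to T$, and $q$ is bounded on $H$, we have $q(z_s)\to q(z)$.

We now show that $q$ is the trace of $Q_q$. Fix a trajectory $y$ with control $u$. By Lemmas \ref{fund} and \ref{value}, $t\mapsto\|Q_q(t)^{1/2}y(t)\|^2$ is continuous, so it suffices to consider regular times. Along these,
\[
\la Q_q(t)y(t),y(t)\ra\le J^q_t(y(t),u\chi_{[t,T]})\to q(y(T)).
\]
Conversely, suppose that the left-hand side tends to $m<\infty$ along regular times $t_k\to T$. The optimal controls $u_k$ from $(t_k,y(t_k))$ are bounded in $L^2$ and supported in $[t_k,T]$, so they tend weakly to $0$. Their final states
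\[
y(T)-L(u\chi_{[t_k,T]})+Lu_k
\]
tend weakly to $y(T)$ in $Z$. Weak lower semicontinuity gives $q(y(T))\le m$, and \eqref{tr} follows. Together with Proposition \ref{hastrace}, this proves (c).

It remains to complete (a). By Proposition \ref{hastrace} and the uniqueness of the trace, $Q_q(t)\to P_T=q_H$ weakly. Comparison with the control $0$ shows that
\[
U(T,t)^*P_TU(T,t)+c(T-t)I-Q_q(t)\ge0 .
\]
These non-negative operators are uniformly bounded and tend weakly to $0$, so they tend strongly to $0$. The last estimate in Hypothesis \ref{h2} implies that $U(T,t)^*\to I$ strongly. Thus $Q_q(t)\to P_T$ strongly, and $Q_q\in\mathcal Q(P_T)$ by Lemma \ref{value}. Finally, \eqref{idT} with $u=0$ is the weak form of \eqref{IRE}. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{exist}.}
(a) By Lemma \ref{Z}(ii), a sequence in $H$ tends to $0$ in $Z$ if and only if it has the form $h_k+Lv_k$, with $h_k\to0$ in $H$, $v_k\in\mathcal U_0$ and $v_k\to0$ in $L^2$. So the operator $P_T^{1/2}:H\subseteq Z\to H$ is closable, respectively bounded, exactly when $S_0$ is. By Theorem \ref{trace}, the elements of $\cS(P_T)$ correspond to the closed extensions $q$ of the form $\|P_T^{1/2}h\|^2$. These exist if and only if the form is closable, and then they extend its closure $p$. In particular $q\le p$ on $Z$, so $Q_q\le Q_p$.

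(b) The form $\|P_T^{1/2}(h+L_{0T}u)\|^2$, with domain $H\times D(L_{0T})$, is closed and vanishes on $\mathcal N$. Hence it equals $q\circ\Xi$ for a final cost $q$. The value operator is $Q_q$, and Theorem \ref{trace}(a),(b) applies.

If $D(A(T)^*)$ is dense in $V$, then $Lu=L_{0T}u$ for $u\in D(L_{0T})$. So $D(q)=H$ and $q=p$. Finally, let $A$, $G$ be constant and $\pi\in V$. The function $\sigma\mapsto G^*A^*e^{\sigma A^*}\pi$ belongs to $L^2(0,T+1;U)$, and replacing $\pi$ by $e^{\eps A^*}\pi\in D(A^*)$ translates it by $\eps$. Hence $e^{\eps A^*}\pi\to\pi$ in $V$ as $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{rate} and Corollary \ref{holder}}

\begin{lemma}\label{rho}
The minimum in \eqref{omega} is attained. The functions $\rho_t^{1/2}$ are seminorms on $Z$, nondecreasing in $t$, and
\[
\rho_t\le p,\qquad \omega(t)\le c(T-t)^{-\kappa}.
\]
If $p$ is unbounded, then $\omega(t)\to\infty$ and $\rho_t(\phi)=o(\omega(t))$ as $t\to T$, for each $\phi\in Z$.
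\end{lemma}
\begin{proof}
Write $\phi=h+Lu$ with $\|h\|^2+\|u\|^2=\|\phi\|_Z^2$, and use the control $u\chi_{[t,T]}$ in \eqref{omega}. By \eqref{Lv} we obtain the bound for $\omega$. Attainment follows from weak lower semicontinuity. The seminorm property, the monotonicity and the inequality $\rho_t\le p$ are immediate.

If $\rho_t(\phi)$ stays bounded, the minimizers $u_t$ tend weakly to $0$ as $t\to T$. Then $p(\phi)\le\liminf p(\phi-Lu_t)<\infty$. If $p$ is unbounded, then $D(p)\ne Z$, and it follows that $\omega(t)\to\infty$. The last claim follows from the density of $H$ in $Z$ and the inequality
\[
\rho_t(\phi)^{1/2}\le p(h)^{1/2}+\omega(t)^{1/2}\|\phi-h\|_Z,\qquad h\in H. \qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{rate}.}
We treat (a) and (b) together. Let $Q=Q_q\in\cS(P_T)$. Fix an optimal pair from $(s,x)$ in case (a), and a vector $x\in\mathcal D$ in case (b). Let $E(t)$ be the integral in \eqref{ca}, respectively \eqref{cb}. By \eqref{idT} and \eqref{gap},
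\begin{equation}\label{E}
E(t)=\sup\big\{|\ell_t(u)|^2:\ u\in L^2_t,\ J^q_t(0,u)\le1\big\}.
\end{equation}
Here $\ell_t$ is given by \eqref{ell}, with $(y,v)=(\widehat y,\widehat u)$ in case (a) and $(y,v)=(U(\cdot,t)x,0)$ in case (b).

\smallskip
\emph{Step 1.} We claim that there are a constant $c_0$ and a linear functional $d$ on $D(q)$, vanishing on $D(p)$, such that for $t$ near $T$
\begin{equation}\label{d}
|\ell_t(u)-d(Lu)|^2\le\frac{c_0}{\theta(t)}\,J^q_t(0,u)\qquad(u\in L^2_t,\ Lu\in D(q)).
\end{equation}
In case (a), $\ell_t$ is the restriction of $\ell_s$, and by optimality $\ell_s(u)=0$ when $Lu\in D(p)$. By Lemma \ref{Z}(i), each coset in $D(q)/D(p)$ contains an element $Lu$ with $u\in L^2_s$. So $\ell_s(u)=d(Lu)$ for a functional $d$ as required, and $c_0=0$.

In case (b), put $d(z)=q(z,x)-\la z,P_Tx\ra$. This functional vanishes on $H$ and is continuous in the form norm, so it vanishes on $D(p)$. Moreover
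\[
\ell_t(u)-d(Lu)=\int_t^T\big(\la My_u,U(r,t)x\ra+\la u,K(T,r)^*P_Tx\ra\big)\,dr+q(Lu,U(T,t)x-x).
\]
Now \eqref{d} follows from the Cauchy--Schwarz inequality, \eqref{test} and the bound $T-t\le c/\theta(t)$.

If $q=p$, then $d=0$, and \eqref{E}, \eqref{d} give $\theta E\le c_0$. Thus $P$ satisfies \eqref{ca}, respectively \eqref{cb}, even with $\limsup$.

\smallskip
\emph{Step 2: sufficiency.} Let $\omega=O(\theta)$, and suppose that $d(z)=1$ for some $z\in D(q)$. Then $z\notin D(p)$, so $p$ is unbounded. Let $u_t$ be a minimizer for $\rho_t(z)$. Since $z-Lu_t\in D(p)$, we have $Lu_t\in D(q)$ and $d(Lu_t)=1$. By Lemma \ref{rho},
\[
J^q_t(0,u_t)\le c\|u_t\|^2+2p(z-Lu_t)+2q(z)\le c\,(\rho_t(z)+q(z))=o(\theta(t)).
\]
Hence $\ell_t(u_t)\to1$ by \eqref{d}, and \eqref{E} gives
\[
\theta(t)E(t)\ge\frac{\theta(t)\,|\ell_t(u_t)|^2}{J^q_t(0,u_t)}\to\infty .
\]
So \eqref{ca}, respectively \eqref{cb}, forces $d=0$.

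In case (a) we get $E(s)=0$, so that \eqref{idT} gives
\[
\la Q(s)x,x\ra=J^q_s(x,\widehat u)=J^p_s(x,\widehat u)=\la P(s)x,x\ra .
\]
In case (b), for $z\in D(q)$ and $x\in\mathcal D$ we get
\[
q(z)\ge2\re q(z,x)-q(x)=2\re\la z,P_Tx\ra-\la P_Tx,x\ra .
\]
By \eqref{total}, $q\ge p$, and so $q=p$. In both cases $Q=P$.

\smallskip
\emph{Step 3: necessity.} Given $\phi\in Z\setminus D(p)$, define a final cost by
\[
q(z+\lambda\phi)=p(z),\qquad z\in D(p),\quad\lambda\in\mathbb C .
\]
Then $Q_q\in\cS(P_T)$, and $Q_q\ne P$ by Theorem \ref{trace}(c). If $u\in L^2_t$ and $Lu=z+\lambda\phi$, then $d(Lu)=\lambda d(\phi)$ and
\[
J^q_t(0,u)\ge\|u\|^2+p(Lu-\lambda\phi)\ge|\lambda|^2\rho_t(\phi).
\]
So, by \eqref{E} and \eqref{d},
\begin{equation}\label{upper}
E(t)\le\frac{2c_0}{\theta(t)}+\frac{2|d(\phi)|^2}{\rho_t(\phi)} .
\end{equation}
Suppose now that $\omega\ne O(\theta)$. Choose $t_k\to T$ with $\omega(t_k)/\theta(t_k)\to\infty$. By the uniform boundedness principle there is $\phi\in Z$ with $\sup_k\rho_{t_k}(\phi)/\theta(t_k)=\infty$. As $\rho_t\le p$ and $\theta\ge1$, we have $\phi\notin D(p)$. By \eqref{upper}, the corresponding solution $Q_q\ne P$ satisfies \eqref{ca} for every optimal pair, respectively \eqref{cb}. \qed

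\medskip
\noindent{\bf Proof of Corollary \ref{holder}.}
Take $\mathcal D=D(A)$, so that $P_T\mathcal D=D(A^*)$ is dense in $V$. Let $m(z)$ be the supremum in \eqref{total}. If $m(z)<\infty$, then
\[
|\la z,\pi\ra|^2\le m(z)\la P_T^{-1}\pi,\pi\ra
\]
for $\pi\in D(A^*)$, hence for $\pi\in V$. Thus $z\in H$. For $z\in H$ we have $m(z)=\la P_Tz,z\ra$, because $D(A)$ is dense in $H$. Since $m$ is lower semicontinuous, the form $\la P_Th,h\ra$ is closed on $Z$. So $S_0$ is closable, $D(p)=H$, and \eqref{total} holds.

For $x\in D(A)$, the function $K(T,\cdot)^*P_Tx$ is bounded and $\|U(T,t)x-x\|\le c(T-t)$. So the left-hand side of \eqref{test} is $O(T-t)$. By \eqref{IRE}, the integral in \eqref{cb} is
\begin{equation}\label{EQ}
E(t)=\la(P_T-Q(t))x,x\ra+O(T-t).
\end{equation}
The first assertion now follows from Lemma \ref{rho} and Theorem \ref{rate}(b), with $\theta(t)=(T/(T-t))^\kappa$.

To prove sharpness, choose an integer $k\ge1$ such that
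\[
\gamma<\gamma_k:=\frac{\kappa(2k-1)}{2k-1+\kappa}.
\]
Let $H$ and $U$ have orthonormal bases $(e_{nj})_{n\ge1,\,1\le j\le k}$ and $(f_n)_{n\ge1}$. With $\lambda_n=2^n$, set $T=1$, $M=0$, $N=I$, $P_T=I$ and
\[
Ae_{nj}=-j\lambda_ne_{nj},\qquad Gf_n=\lambda_n^{-\alpha}\sum_{j=1}^kj^{-1}e_{nj}.
\]
Then $(-A)^\alpha G$ is bounded and $B^*e_{nj}=\lambda_n^{1-\alpha}f_n$. Our hypotheses hold, and so do those of \cite{AB}. The vectors $\pi_n=\sum_j(-1)^{j-1}\binom{k-1}{j-1}e_{nj}$ are orthogonal in $V$, have the same norm in $H$, and satisfy
\[
\|K(T,T-\sigma)^*\pi_n\|=\lambda_n^{1-\alpha}e^{-\lambda_n\sigma}(1-e^{-\lambda_n\sigma})^{k-1}.
\]
With $\tau_n=\lambda_n^{-\kappa/\gamma_k}$ it follows that
\[
\|\pi_n\|_V^2\ge c\lambda_n^\kappa,\qquad \int_{T-\tau_n}^T\|K(T,r)^*\pi_n\|^2\,dr\le\lambda_n^\kappa(\lambda_n\tau_n)^{2k-1}=1 .
\]
Choose $\phi\in Z$ with $\la\phi,\pi_n\ra=\|\pi_n\|_V/n$ for all $n$. Write $\phi=(\phi-Lu)+Lu$, where $u$ is a minimizer for $\rho_{T-\tau_n}(\phi)$. The Cauchy--Schwarz inequality gives
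\[
c\,n^{-2}\tau_n^{-\gamma_k}\le|\la\phi,\pi_n\ra|^2\le(\|\pi_n\|^2+1)\,\rho_{T-\tau_n}(\phi).
\]
Since $\rho_t$ is monotone and $(\tau_n)$ is geometric, $\rho_t(\phi)\ge c(T-t)^{-\gamma}$ near $T$. In particular $\phi\notin D(p)$. Let $Q\ne P$ be the solution associated with $\phi$ in Step 3. By \eqref{upper} with $\theta(t)=1/(T-t)$, and by \eqref{EQ}, we have $\la(Q(t)-I)x,x\ra=O((T-t)^\gamma)$ for all $x\in D(A)$. \qed

\begin{remark}\label{explicit}
For $k=1$ the minimization can be done coordinatewise. Put $\tau=T-t$, and let $\Theta(t)$ be diagonal with entries $[1+\frac12\lambda_n^\kappa(1-e^{-2\lambda_n\tau})]^{-1}$. Take $\phi=(1,1,\dots)\in Z\setminus H$. Then $P(t)=e^{2\tau A}\Theta(t)$, and the solution of Step 3 is
\[
\la Q(t)x,x\ra=\la P(t)x,x\ra-\frac{|\la\Theta(t)\phi,e^{\tau A}x\ra|^2}{\la\phi,\Theta(t)\phi\ra}.
\]
Both $P$ and $Q$ belong to $\mathcal Q(I)$ and solve \eqref{IRE}.
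\end{remark}

\subsection{Proof of Theorem \ref{dense}}
Let $q_0$ be the trace of $R$. We have $q_0\le p$ on $H$, and hence on $D(p)$ by lower semicontinuity. So $p-q_0$ is a form on $D(p)$.

The subspace $D(p)$ has infinite codimension in $Z$. Indeed, it is the range of a bounded operator between Hilbert spaces. If its codimension were finite it would be closed, hence equal to $Z$, and $p$ would be bounded.

Fix $t_0\in\,]t_1,T[$, a finite dimensional subspace $Y\subset H$, and $\eta\in\,]0,1[$. The constants below do not depend on $Y$ or $\eta$. For $x\in Y$, let $u_x$ minimize $J^{q_0}_{t_0}(x,\cdot)$ and let $z_x$ be the corresponding final state. By Lemma \ref{Z}(i) and the infinite codimension, there is a linear map $W:Y\to L^2_{t_0}$ such that
\[
\|W\|\le\eta^2,\qquad LWx\notin D(p)+\{z_\xi:\xi\in Y\}\quad\text{for }x\ne0 .
\]
We can therefore define, for $z\in D(p)$ and $x\in Y$,
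\[
q(z+z_x+LWx)=q_0(z+z_x)+(p-q_0)(z)+\eta^2\|x\|^2 .
\]
This is a finite dimensional extension of $p$. So $Q=Q_q$ belongs to $\cS(P_T)$, and $0\le Q\le P$. In the next two estimates we use that the integral part of the cost is a bounded form on $H\times L^2_s$, uniformly in $s$.

Let $s\le t_0$ and $\xi\in H$. Let $u$ minimize $J^q_s(\xi,\cdot)$, with final state $z+z_x+LWx$. Then $\|u\|^2+\eta^2\|x\|^2\le c\|\xi\|^2$, so $\|Wx\|\le c\eta\|\xi\|$. The control $u-Wx$ leads to $z+z_x$, whence
\begin{equation}\label{low}
\la R(s)\xi,\xi\ra\le J^{q_0}_s(\xi,u-Wx)\le\la Q(s)\xi,\xi\ra+c\eta\|\xi\|^2 .
\end{equation}
On the other hand, for $x\in Y$ the control $u_x+Wx$ leads from $(t_0,x)$ to $z_x+LWx$, whence
\begin{equation}\label{up}
\la Q(t_0)x,x\ra\le\la R(t_0)x,x\ra+c\eta\|x\|^2 .
\end{equation}
Let $\Phi$ be the closed loop operator of $R$. Subtracting the identities \eqref{id} for $Q$ and for $R$ along $\Phi(\cdot,s)\xi$, we obtain
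\begin{equation}\label{back}
\la(Q-R)(s)\xi,\xi\ra\le\la(Q-R)(t_0)\Phi(t_0,s)\xi,\Phi(t_0,s)\xi\ra .
\end{equation}

The set $\mathcal K=\{\Phi(t_0,s)\xi:\ s\le t_1,\ \xi\in\mathcal C\}$ is relatively compact. For compact $\mathcal C$, this holds because $\Phi(t_0,\cdot)$ is strongly continuous, by \eqref{Phi} and the composition rule. If $U(t,s)$ is compact, then so is $\Phi(t_0,t_1)$, which is the norm limit of $U(t_0,\sigma)\Phi(\sigma,t_1)$ as $\sigma\uparrow t_0$. For bounded $\mathcal C$, the set $\mathcal K$ is the image of a bounded set under this operator.

Choose $Y$ so that every point of $\mathcal K$ is within $\eta$ of $Y$. By \eqref{up} and \eqref{back}, $\la(Q-R)(s)\xi,\xi\ra\le c\eta$ for $s\le t_1$ and $\xi\in\mathcal C$. By \eqref{low}, $\Delta=Q(s)-R(s)+c\eta I$ is non-negative. Therefore
\[
\|\Delta\xi\|^2\le\|\Delta\|\la\Delta\xi,\xi\ra\le c\eta,
\]
and it suffices to take $\eta$ small. \qed

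\subsection{Proof of Theorem \ref{sign}}
Fix $(s,x)$ and let $\bar y$, $\bar u$ solve \eqref{cl}. For $t\in\,]s,T[$ put
\[
\tau=T-t,\qquad m=\max_{[s,t]}\|\bar y\|,\qquad e=\int_s^t\|\bar u\|^2\,dr .
\]
Let $\eta>0$. We write \eqref{cl} at a time $\sigma\le t$ and split the integral at $\max(s,\sigma-\eta)$. On the first part we use the Cauchy--Schwarz inequality, and on the second the bound $\|\bar u\|\le c\tau^{\alpha-1}m$. This gives
\[
m\le c\|x\|+c\eta^{-\kappa/2}e^{1/2}+c\eta^\alpha\tau^{\alpha-1}m .
\]
Taking for $\eta$ a small fixed multiple of $\tau^{(1-\alpha)/\alpha}$, we get $m^2\le c\|x\|^2+c\tau^{-\beta}e$. By \eqref{id},
\[
\la Q(s)x,x\ra\ge e-\|Q(t)_-\|\,m^2\ge\big(1-c\tau^{-\beta}\|Q(t)_-\|\big)e-c\|Q(t)_-\|\,\|x\|^2 .
\]
Letting $t\to T$ along a sequence on which $\tau^{-\beta}\|Q(t)_-\|\to0$, we obtain $Q(s)\ge0$.

For the example we use a rank one solution of the classical Bernoulli type. Let $H=U=L^2(1,\infty)$, let $A$ be multiplication by $-\lambda$, and take $G=(-A)^{-\alpha}$, $M=0$, $N=I$. Then $B^*=\Lambda$ is multiplication by $\lambda^{1-\alpha}$. With $a=\kappa/(1-\alpha)\in\,]0,1[$ and $\tau=T-t$, define
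\begin{gather*}
\psi(t)(\lambda)=\exp(\lambda^a-\lambda\tau),\qquad m_b(t)=\int_1^\infty\lambda^b\,\psi(t)(\lambda)^2\,d\lambda,\\
Q(t)x=-\frac{2\la x,\psi(t)\ra}{m_\kappa(t)}\,\psi(t).
\end{gather*}
We have $m_\kappa'=2m_{\kappa+1}=2\|B^*\psi\|^2$. If $y=U(\cdot,s)x$, then $\la y(t),\psi(t)\ra$ is constant. Hence
\[
\frac d{dt}\la Qy,y\ra=\frac{4|\la y,\psi\ra|^2m_{\kappa+1}}{m_\kappa^2}=\|B^*Qy\|^2,
\]
which is \eqref{R}.

Put $\mu=\tau^{-(1-\alpha)/\alpha}$. The substitution $\lambda=\mu\xi$ turns $\lambda^a-\lambda\tau$ into $\mu^a(\xi^a-\xi)$. The function $\xi^a-\xi$ has a unique maximum point $\xi_0>0$. By Laplace's method, $m_b/m_0\sim(\mu\xi_0)^b$ as $\tau\to0$, for each $b\ge0$. Therefore
\begin{gather*}
\|Q(t)\|=\frac{2m_0}{m_\kappa}\le c\mu^{-\kappa}=c\tau^\beta,\\
\|\Lambda Q(t)\|=\frac{2(m_0m_{\kappa+1})^{1/2}}{m_\kappa}\le c\mu^\alpha=c\tau^{\alpha-1}.
\end{gather*}
This completes the proof. \qed

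\section*{Appendix}
\appendix
\section{Proof of Lemma \ref{fund}}\label{A}
Let $X=M-F^*F$. By polarization, \eqref{R} reads
\[
Q(r)=U(t,r)^*Q(t)U(t,r)+\int_r^tU(\sigma,r)^*X(\sigma)U(\sigma,r)\,d\sigma,\qquad r<t,
\]
with a strong integral. Since $\Lambda(r)$ is closed, Hypothesis \ref{h2} allows us to apply it under the integral sign. We get
\begin{equation}\label{F}
F(r)=K(t,r)^*Q(t)U(t,r)+\int_r^tK(\sigma,r)^*X(\sigma)U(\sigma,r)\,d\sigma .
\end{equation}
Let $u$ be bounded on $[s,t]$ and let $\sigma\in[s,t]$. The function $r\mapsto U(\sigma,r)y(r)$ is absolutely continuous on $[s,\sigma]$, with derivative $K(\sigma,r)u(r)$. So, for every bounded selfadjoint $C$,
\[
\la Cy(\sigma),y(\sigma)\ra-\la CU(\sigma,s)x,U(\sigma,s)x\ra
=2\re\int_s^\sigma\la K(\sigma,r)^*CU(\sigma,r)y(r),u(r)\ra\,dr .
\]
Take $C=X(\sigma)$ and integrate over $\sigma\in[s,t]$. Then add the same formula with $\sigma=t$ and $C=Q(t)$. By \eqref{R}, Fubini's theorem and \eqref{F},
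\[
\la Q(t)y(t),y(t)\ra+\int_s^t\la Xy,y\ra\,dr-\la Q(s)x,x\ra=2\re\int_s^t\la Fy,u\ra\,dr .
\]
Completing the square gives \eqref{id}.

By Hypothesis \ref{h2}, $\|K(t,r)^*Q(t)\|\le c\|\Lambda(t)Q(t)\|$. If $Q\ge0$, it follows that
\[
\|Q(t)^{1/2}K(t,r)\|^2=\|K(t,r)^*Q(t)K(t,r)\|\le c\|\Lambda(t)Q(t)\|(t-r)^{\alpha-1},
\]
which is integrable in $r$. So all the terms of \eqref{id} are continuous in $u\in L^2_s$, and the identity extends by density. \qed

\section{Proof of Lemma \ref{value}}\label{B}
We write $Q=Q_q$.

\smallskip
\emph{Step 1: minimization.} The cost $J^q_s(x,u)$ is finite exactly when $u$ belongs to $\mathcal A=\{u\in L^2_s:Lu\in D(q)\}$. Since $q$ is closed, $\mathcal A$ is a Hilbert space with norm $J^q_s(0,u)^{1/2}$. For $u,v\in\mathcal A$,
\[
J^q_s(x,v+u)=J^q_s(x,v)+2\re\ell_s(u)+J^q_s(0,u),
\]
and $\ell_s$ is bounded on $\mathcal A$. The Riesz theorem gives \eqref{gap}. With $v=0$ it also gives a unique optimal pair $(\widehat y,\widehat u)$, linear in $x$. Since $0\le J^q_s(x,\widehat u)\le J^q_s(x,0)\le c\|x\|^2$, the operators $Q(s)$ are well defined, non-negative and uniformly bounded.

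Define $\pi\in H$ by $\la\pi,h\ra=q(\widehat y(T),h)$ for $h\in H$. Then $\|\pi\|\le c\|x\|$. Put
\[
\zeta(t)=U(T,t)^*\pi+\int_t^TU(r,t)^*M(r)\widehat y(r)\,dr .
\]
The pair $(x,\widehat u)$ is $J^q_s$-orthogonal to $\{0\}\times\mathcal A$. So $\la Q(s)x,\xi\ra$ equals its $J^q_s$-product with $(\xi,0)$, that is, $Q(s)x=\zeta(s)$. Orthogonality to the controls in $\mathcal U_0\cap L^2_s$ gives, for almost every $t\in[s,T]$,
\begin{equation}\label{euler}
\widehat u(t)=-K(T,t)^*\pi-\int_t^TK(r,t)^*M(r)\widehat y(r)\,dr .
\end{equation}

\emph{Step 2: the singular estimate.} Set
\[
g=\|\widehat u\|+\|\widehat y\|,\qquad w(t)=(T-t)^{\alpha-1},\qquad \mathcal Ig(t)=\int_s^T|t-r|^{\alpha-1}g(r)\,dr .
\]
By \eqref{euler} and the state equation, $g\le c\|x\|w+c\,\mathcal Ig$ almost everywhere. Splitting the integral at $(t+T)/2$ shows that $\mathcal Iw\le cw$. If $n\alpha>1$, the kernel of $\mathcal I^n$ is bounded, uniformly in $s$. Moreover $\|g\|_{L^1}\le c\|x\|$. After $n$ iterations we therefore get $g\le c\|x\|w$.

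It follows that $\widehat u$ is locally bounded and $\widehat y$ is continuous on $[s,T[$. It also follows that $\|\Lambda(t)\zeta(t)\|\le c\|x\|w(t)$ and $\widehat u=-B^*\zeta$. For $t=s$ we obtain the asserted bound for $\Lambda Q$.

The restriction of an optimal pair to $[t,T]$ is optimal from $(t,\widehat y(t))$ and has the same $\pi$. Hence $\zeta(t)=Q(t)\widehat y(t)$, so that $\widehat u=-F\widehat y$ almost everywhere and
\begin{equation}\label{dpp}
Q(s)x=U(t,s)^*Q(t)\widehat y(t)+\int_s^tU(r,s)^*M(r)\widehat y(r)\,dr .
\end{equation}

\emph{Step 3: continuity.} From now on $s<t\le t_0<T$, and the constants may depend on $t_0$. By Step 2,
\begin{equation}\label{near}
\|\widehat y(t)-U(t,s)x\|\le c(t-s)^\alpha\|x\| .
\end{equation}
Also $\|\Lambda(s)U(t,s)^*Q(t)\|\le c$, by Hypothesis \ref{h2}. So \eqref{dpp} gives
\begin{equation}\label{loc}
\|\Lambda(s)[Q(s)-U(t,s)^*Q(t)U(t,s)]\|\le c(t-s)^\alpha,
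\end{equation}
as well as the same estimate without $\Lambda(s)$. The operator $[U(t,s)^*-I]Q(t)$ and its adjoint have norm at most $c(t-s)^\delta$. Hence $Q$ is norm continuous on $[0,T[$.

By \eqref{loc}, $\Lambda Q$ is the locally uniform limit, as $\eta\to0^+$, of the norm continuous functions
\[
s\mapsto\Lambda(s)U(s+\eta,s)^*Q(s+\eta)U(s+\eta,s).
\]
So $F$ is norm continuous on $[0,T[$ too.

\smallskip
\emph{Step 4: the equation.} Let $y=U(\cdot,s)x$. Taking the scalar product of \eqref{dpp} with $x$, we find
\[
\la Q(s)x,x\ra=\la Q(t)y(t),y(t)\ra+\int_s^t\big(\la\widehat u(r),K(t,r)^*Q(t)y(t)\ra+\la M(r)\widehat y(r),y(r)\ra\big)\,dr .
\]
By \eqref{near} and \eqref{loc}, the vectors $\widehat y(r)$, $\widehat u(r)$ and $K(t,r)^*Q(t)y(t)$ differ by at most $c(t-s)^\alpha\|x\|$ from $y(r)$, $-F(r)y(r)$ and $F(r)y(r)$, respectively. Thus \eqref{R} holds up to an error bounded by $c(t-s)^{1+\alpha}\|x\|^2$.

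Apply this on each interval $[s_j,s_{j+1}]$ of a partition of $[s,t]$, with initial state $U(s_j,s)x$, and add the results. The total error tends to $0$ with the mesh, and \eqref{R} follows. \qed

\end{document}
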